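# Guaranteeing that imitators best-respond under nonlinear returns takes nearly quadratically many coalitions, unless participation is unequal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who copy higher earners can abandon cooperation even when it is their dominant strategy. Vasconcelos, Hannam, Levin and Pacheco showed that overlapping coalitions can correct this, in a model that averages payoffs over every possible coalition. We determine, up to powers of $\log M$, how many coalitions of size $N$ among $M$ members are needed to guarantee the correction. We require each cooperator to out-earn each defector, in every configuration and for every benefit function whose marginal returns lie in a fixed interval above the cost. Membership is fixed, and $N/M$ stays a fixed distance below the limit for the original model. The least number of coalitions is then $M\min\{M,N^2\}$. If no member may join more than twice as many coalitions as another, it is $M^2$, whatever the coalition size. When $N\gg\log M$, a structure with substantially fewer than $M^2$ coalitions must give almost all its seats to a small core. For comparison, fewer than $2M$ coalitions can suffice for linear returns, while returns with no ceiling require a number exponential in $N$.

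## 1. Introduction

An imitator responds to relative payoffs, and these can point away from her own interest [1,2]. Within a single coalition, a defector receives the same benefit as a cooperator and saves the cost. Defection therefore looks better however productive a contribution is. Comparisons that reach beyond one's own group can change the outcome [3,4].

Vasconcelos et al. [5], building on Hannam et al. [6], turned this into an argument for polycentric governance. When coalitions overlap and each contains a small part of the membership, payoff differences reveal the marginal gain from cooperating, for any shape of the benefit function. Their payoffs are hypergeometric averages, which amounts to convening all $\binom MN$ coalitions. They leave the trade-off between redundancy and efficiency for later work.

Sparser structures have been studied through simulation [7], weak-selection analysis [8] and analytical approximation [9]. Those studies concern the aggregate course of evolution. The complete structure of [5] provides something stronger, since every individual comparison carries the right signal. We know of no earlier bound on the number of coalitions that this guarantee requires.

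The closest mathematical results concern block designs. With nontrivial block sizes, a 2-design on $M$ points has at least $M$ blocks, and a 4-design has at least $\binom M2$ [10]. We borrow the idea behind the second bound, which is to consider the rank of quadratic monomials. Those theorems rest on exact counting identities. Here we have only inequalities between payoffs, and members may participate at very different rates.

*We show that, for marginal returns in a fixed interval, about $M^2$ coalitions are necessary and sufficient under roughly equal participation, and about $M\min\{M,N^2\}$ in general.* Both statements hold up to powers of $\log M$. The saving for small coalitions comes from a core that sits in almost every seat.

## 2. Model

We study cooperation and defection among a fixed set of $M$ members, leaving aside entry and exit. A *structure* is a list of $m$ coalitions, each a set of $N$ members. Repetitions are allowed and are counted. Member $j$ belongs to $d_j\ge1$ coalitions. The structure is *balanced* if $\max_j d_j\le2\min_j d_j$.

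As in [5], each member uses one strategy in all her coalitions and receives her average payoff over them. A coalition with $k$ cooperators gives each of its members $b(k)$, which is $(\varepsilon_1+\varepsilon_2)B(kc)$ in the notation of [5]. Let $\mathbb E_j$ and $\mathbb P_j$ refer to a uniformly chosen coalition $S$ among those containing $j$. If $C$ is the set of cooperators, then

$$\pi_j(C)=\mathbb E_j\,b(|S\cap C|)-c\,\mathbf 1[j\in C].$$

The membership fee is common to all and is omitted.

Throughout, we fix $0<c<r<R$ and $0<\lambda<1$, and assume

$$2\le N\le\lambda M,\qquad \Delta:=(1-\lambda)r-c>0.\tag{1}$$

A benefit function is *admissible* if $r\le b(k+1)-b(k)\le R$ for all $k$. Put $\gamma=c/r$ and $\ell=\ln M$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $c,r,R,\lambda$.

## 3. Informed players

A defector who switches to cooperation gains at least $r-c>0$. An informed player therefore always cooperates, in any structure.

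In the complete structure, an uninformed player reaches the same conclusion by looking at anyone who uses the other strategy. Let $v$ cooperate and $j$ defect. The coalitions containing both cancel in $\pi_v-\pi_j$, and the others are paired by exchanging $v$ with $j$. Hence

$$\pi_v-\pi_j\ \ge\ \frac{M-N}{M-1}\,r-c\ \ge\ \Delta.\tag{2}$$

The first inequality is an equality for $b(k)=rk$. So (1) is the range in which the mechanism of [5] works with a fixed margin.

## 4. Uninformed players and the number of coalitions

Call a structure **faithful** if $\pi_v(C)>\pi_j(C)$ for every admissible $b$, every $C$, every $v\in C$ and every $j\notin C$. In a faithful structure, a player who observes the other strategy and copies it when it earns more always makes the informed choice.

### 4.1. Structures that suffice

**Theorem 1.** *Under (1), there is a balanced faithful structure with $O(M^2)$ coalitions, and a faithful structure with $O(MN^2)$ coalitions. In both, every cooperator out-earns every defector by at least $\Delta/5$.*

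The first structure is random. In the second, a core of $O(N)$ members meets each remaining member separately.

Under the Fermi rule of [5] with intensity $\beta$ and no mutation, each mixed comparison in these structures is at least $e^{\beta\Delta/5}$ times as likely to add a cooperator as to remove one. Thus $e^{-\beta\Delta|C|/5}$ is a supermartingale. A single cooperator takes over with probability at least $1-e^{-\beta\Delta/5}$, for every $M$.

### 4.2. Limits on every structure

Our main result shows that both constructions are nearly optimal.

**Theorem 2.** *There is an absolute constant $h$ such that, under (1), every faithful structure has the following properties.*

1. *It has $m\gtrsim M\min\{M,N^2\}/\ell^h$ coalitions.*
2. *If it is balanced, it has $m\gtrsim M^2/\ell^h$ coalitions.*
3. *There is a core of $O(\ell^h\sqrt m)$ members such that a coalition has, on average, only $O(\ell)$ members outside the core.*
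4. *If $m\le M^3$, every member belongs to $\gtrsim N^2/\ell^h$ coalitions.*

For example, take $N=M^{1/4}$ and ignore logarithms. Balanced participation requires $M^2$ coalitions. Unequal participation reduces this to $M^{3/2}$, but in every structure of that size some $M^{3/4}$ members hold almost all the seats.

### 4.3. Narrower and wider classes of returns

**Proposition 3.** *Assume (1).*

*(a) Let $q$ be a prime power, $M=q^s$ with $s\ge2$, and $N=M/q$. Some balanced structure with fewer than $2M$ coalitions gives exactly the payoffs of the complete structure for every linear $b$.*

*(b) If every cooperator out-earns every defector in every configuration and for every $b$ with increments at least $r$, then $m\ge\frac12e^{\gamma N/8}$.*

When coalitions contain a fixed fraction $1/q$ of the membership, a linear number thus suffices for linear returns. The requirement becomes nearly quadratic for bounded marginal returns, and exponential when arbitrarily steep thresholds are allowed.

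## 5. Discussion

The guarantee in [5] does not need all $\binom MN$ coalitions, provided that marginal returns have a ceiling. It remains expensive when participation is shared equally. Each member must then sit in about $MN$ coalitions, so enlarging the coalitions increases her workload without reducing their number. For $N$ well below $\sqrt M$, a core relieves the other members of most of this load. Theorem 2 shows that, once $N\gg\log M$, any large saving entails such a concentration of seats.

Faithfulness is a worst-case requirement. A structure that lacks it may still favour cooperation on average, and Theorem 2 does not say that cooperation collapses there. The bounds are also asymptotic. Our proof gives $h=49$, which we have not optimised, and we do not know whether any logarithmic loss is necessary.

## 6. Methods

Let $\mathbb E$ and $\mathbb P$ refer to a uniformly chosen coalition $S$ from the whole list. We write $\mathbb E_*$ and $\mathbb P_*$ in statements that hold both for this law and for the law of each member. Put

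$$s_j=\mathbf 1[j\in S],\qquad p_j=d_j/m,\qquad \xi_j=s_j-p_j,\qquad p(U)=\sum_{j\in U}p_j.$$

Then $\sum_jp_j=N$, and every function $f$ of $S$ satisfies

$$\mathbb Ef=\sum_j\frac{p_j}{N}\,\mathbb E_jf,\qquad \mathbb E[\xi_jf]=p_j(\mathbb E_j-\mathbb E)f.\tag{3}$$

We use $|x|$ for the Euclidean norm and $\|Y\|$ for the operator norm.

The lower bounds compare two estimates of one quartic polynomial. Faithfulness forces its mean to be small, while a shortage of coalitions lets us choose it with a large mean.

### 6.1. Consequences of faithfulness

In Sections 6.1 and 6.3–6.5 the structure is faithful. Let $H=4R/(R-r)$.

**Lemma 4.** *For every member $j$, every set $C$ and every complex-valued 1-Lipschitz function $\varphi$,*

$$|(\mathbb E_j-\mathbb E)\varphi(|S\cap C|)|\le H.\tag{4}$$

*Moreover $p_j\le1-\gamma/2$, and consequently*

$$\tfrac14\gamma^2s_j\le\xi_j^2\le s_j+p_j.\tag{5}$$

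*Proof.* For admissible $b$, let $u_j=\mathbb E_jb(|S\cap C|)$. Changing one strategy moves all the $u_j$ in the same direction by at most $R$, so it changes $u_v-u_j$ by at most $R$. After at most two changes, $v$ cooperates and $j$ defects, and then $u_v>u_j$. By symmetry, $|u_v-u_j|\le2R$ for every $C$.

For real $\varphi$, apply this to the two admissible functions $\frac{R+r}2k\pm\frac{R-r}2\varphi(k)$ and subtract. This gives $|(\mathbb E_j-\mathbb E_v)\varphi|\le H$. Averaging over $v$ by (3) proves (4). For complex $\varphi$, rotate and take the real part.

Now take $C=\{j\}$ and $b(k)=rk$. Faithfulness gives $\mathbb P_v(j\in S)<1-\gamma$ for $v\ne j$. Therefore

$$(N-1)p_j=\sum_{v\ne j}p_v\mathbb P_v(j\in S)\le(1-\gamma)(N-p_j).$$

This rearranges to $1-p_j\ge\gamma(N-1)/(N-\gamma)\ge\gamma/2$. ∎

**Lemma 5.** *Let $U$ be a set of members with $n=p(U)\ge1$, and let $z=(\xi_j/\sqrt n)_{j\in U}$. Then*

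$$\mathbb E_*|\langle z,a\rangle|\lesssim\|a\|_\infty\qquad(a\in\mathbb R^U),\tag{6}$$

*and, for every member $v$,*

$$|(\mathbb E_v-\mathbb E)e^{\mathrm i\langle z,a\rangle}|\lesssim n^{-1/2}\qquad(a\in[0,1]^U).\tag{7}$$

*Proof.* For $C\subseteq U$, let $F=\sum_{j\in C}\xi_j$. By (3) and (4),

$$\mathbb EF^2=\sum_{j\in C}p_j(\mathbb E_j-\mathbb E)F\le Hn.$$

Another use of (4) gives $\mathbb E_*|F|\le\sqrt{Hn}+H$. Every vector in $[-1,1]^U$ is a difference of two convex combinations of indicator vectors, so (6) follows.

For (7), let $\theta=n^{-1/2}$. Place each $j\in U$ in $C$ independently with probability $a_j$. The average of $e^{\mathrm i\theta|S\cap C|}$ over $C$ is

$$\Psi(S)=\prod_{j\in S\cap U}(1-a_j+a_je^{\mathrm i\theta}),$$

and (4) gives $|(\mathbb E_v-\mathbb E)\Psi|\le H\theta$.

Put $a'_j=a_j(1-a_j)$. The $j$th factor differs by $O(\theta^3)$ from $\exp(\mathrm i\theta a_j-\theta^2a'_j/2)$, and both have modulus at most one. Since $e^{-t}$ is 1-Lipschitz for $t\ge0$,

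$$\Psi(S)=\zeta e^{\mathrm i\langle z,a\rangle}+O\big(\theta^3|S\cap U|+\theta|\langle z,a'\rangle|\big).$$

Here $\zeta=\exp\sum_{j\in U}p_j(\mathrm i\theta a_j-\theta^2a'_j/2)$ does not depend on $S$, and $|\zeta|\ge e^{-1/8}$. The error has $\mathbb E_*$-mean $O(\theta)$ by (6). ∎

### 6.2. Three tools

The next lemmas do not involve the game, and are proved in the Supplementary Material. In each, $D\le M$.

**Lemma 6.** *Let $k\in\{3,4\}$, $1/M\le\delta\le1$, $L\ge1$ and $0<\eta\le1$. Let $\sigma$ be a finitely supported complex measure on $\{x\in\mathbb R^D:|x|\le L\}$, of total variation at most 2. Suppose that $|\int e^{\mathrm i\langle x,\alpha\rangle}d\sigma|\lesssim\delta$ whenever $\|\alpha\|_\infty\le\eta$. Then every linear map $Y:(\mathbb R^D)^{\otimes(k-1)}\to\mathbb R^D$ satisfies*

$$\Big|\int\langle x,Yx^{\otimes(k-1)}\rangle\,d\sigma\Big|\lesssim\delta\,\|Y\|\,(L\ell^3/\eta)^k.$$

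**Lemma 7.** *Let $\mathcal X\subset\mathbb R^D$ have at most $d$ points, and let $\tau>0$. There are linear maps $Y_1,\dots,Y_D:(\mathbb R^D)^{\otimes2}\to\mathbb R^D$ of norm at most $\tau$, and orthogonal projections $P_t$ of rank $\rho_tD$ with*

$$\frac1D\sum_t\rho_t\le\frac d{(\tau D)^2},$$

*such that the polynomial $Q(x)=\sum_tx_t\langle x,Y_t(x\otimes x)\rangle$ satisfies*

$$Q(x)=|x|^4-\sum_tx_t^2|P_tx|^2\qquad(x\in\mathcal X).\tag{8}$$

*In particular, $0\le Q(x)\le|x|^4$ on $\mathcal X$.*

**Lemma 8.** *Let a random vector $x\in\mathbb R^D$ satisfy $\mathrm E|\langle x,\alpha\rangle|\lesssim\|\alpha\|_\infty$ for all $\alpha$. For every orthogonal projection $P$ of rank $\rho D$, there is a set $J$ of at most $\sqrt\rho\,D$ coordinates such that*

$$\mathrm E|Px|\le\mathrm E|x_J|+O(\rho^{1/4}\sqrt\ell).$$

*Here $x_J$ is $x$ with the coordinates outside $J$ set to zero.*

### 6.3. Members with comparable participation

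**Lemma 9.** *There is a constant $n_0$ with the following property. If the values $p_j$, $j\in U$, are within a factor two of each other and $p(U)\ge n_0$, then $m\gtrsim|U|^2/\ell^{20}$.*

*Proof.* Put $D=|U|$ and $n=p(U)$, so that $p_j\le2n/D$ on $U$. Let $x$ be the vector $z$ of Lemma 5. Let $X=|S\cap U|$ and $G=\{|X-n|\le n/2\}$. By (6), $\mathbb E_*|X-n|\lesssim\sqrt n$, and so $\mathbb P_*(G^c)\lesssim n^{-1/2}$. By (5),

$$\gamma^2/8\le|x|^2\le5/2\quad\text{on }G.$$

Apply Lemma 7 to the at most $m$ values of $x$. We choose $\tau>0$ and $\eta\in(0,1/2]$ at the end, and no implied constant depends on them or on $n_0$.

*The mean of $Q$ is small.* Let $\omega=e^{\mathrm i\eta(X-n)/\sqrt n}$. Applying (7) with $a=\eta\mathbf 1+\alpha$ gives

$$\big|(\mathbb E_j-\mathbb E)[\mathbf 1_G\,\omega\,e^{\mathrm i\langle x,\alpha\rangle}]\big|\lesssim n^{-1/2}\qquad(\|\alpha\|_\infty\le\eta).$$

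So Lemma 6 applies, with $k=3$, $L=2$ and $\delta=n^{-1/2}$, to the image of $\mathbf 1_G\,\omega\,(\mathbb P_j-\mathbb P)$ under $x$. By (3),

$$|\mathbb E[\mathbf 1_G\omega Q]|\le\frac1{\sqrt n}\sum_{j\in U}p_j\big|(\mathbb E_j-\mathbb E)[\mathbf 1_G\omega\langle x,Y_j(x\otimes x)\rangle]\big|\lesssim\frac{\tau\ell^9}{\eta^3}.$$

Since $Q=O(1)$ on $G$ and $\mathbb E|\omega-1|\lesssim\eta$, we obtain

$$\mathbb E[\mathbf 1_GQ]\lesssim\tau\ell^9/\eta^3+\eta.\tag{9}$$

*The projections remove little.* If $J\subseteq U$ and $|J|\le\sqrt\rho\,D$, then (4) and (5) give

$$\mathbb E_*|x_J|^2\le(2p(J)+H)/n\le4\sqrt\rho+H/n.$$

By (6) and Lemma 8, it follows that $\mathbb E_*|P_jx|\lesssim\rho_j^{1/4}\sqrt\ell+n^{-1/2}$. Using (5) again, and then concavity,

$$\sum_{j\in U}\mathbb E[\mathbf 1_Gx_j^2|P_jx|^2]\lesssim\sum_{j\in U}\frac{p_j}n(\mathbb E_j+\mathbb E)|P_jx|\lesssim\sqrt\ell\Big(\frac m{\tau^2D^2}\Big)^{1/4}+n^{-1/2}.\tag{10}$$

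For large $n_0$ we have $\mathbb E[\mathbf 1_G|x|^4]\ge\gamma^4/128$. Combining (8)–(10),

$$1\lesssim\frac{\tau\ell^9}{\eta^3}+\eta+n^{-1/2}+\sqrt\ell\Big(\frac m{\tau^2D^2}\Big)^{1/4}.$$

Take $\eta$ to be a small constant, $n_0$ a large constant, and then $\tau$ a small constant multiple of $\ell^{-9}$. The first three terms can be absorbed into the left side. Hence $m\gtrsim\tau^2D^2/\ell^2\gtrsim D^2/\ell^{20}$. ∎

### 6.4. The coalitions of a single member

**Lemma 10.** *If $m\le M^3$, then $d_v\gtrsim N^2/\ell^{48}$ for every member $v$.*

*Proof.* We reduce to dimension $N$ by signed hashing, as in [11]. Assign each member $j$ independently to a uniform bin $t(j)\in\{1,\dots,N\}$.

The $p$-mass of a given bin is a sum of independent $[0,1]$ variables with total mean one. So is the number of members of a given coalition in that bin. Each such sum exceeds $7\ell$ with probability at most $e^{e-1}M^{-7}$, and there are $N(m+1)\le M^4$ of them. We may therefore fix an assignment in which none exceeds $7\ell$.

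For signs $e_j=\pm1$, define $x\in\mathbb R^N$ by

$$x_t=N^{-1/2}\sum_{j:\,t(j)=t}e_j\xi_j.$$

Then $|x_t|\le14\ell/\sqrt N$ and $|x|\le14\ell$ on every coalition. The average of $|x|^2$ over all signs is $\sum_j\xi_j^2/N\ge\gamma^2/4$. Fix signs for which $\mathbb E_v|x|^2\ge\gamma^2/4$.

Use Lemma 5 with $U$ the whole membership, so that $n=N$. We have $\langle x,\alpha\rangle=\langle z,a\rangle$, where $a_j=e_j\alpha_{t(j)}$. Since $\langle z,\mathbf 1\rangle=0$, estimate (7) holds for all $\|a\|_\infty\le1/2$. Thus Lemma 6 applies to the image of each $\mathbb P_j-\mathbb P$ under $x$, with $L=14\ell$, $\eta=1/2$ and $\delta=N^{-1/2}$. By (6), Lemma 8 applies to $x$ under $\mathbb P_v$.

Now apply Lemma 7 only to the values of $x$ on the $d_v$ coalitions of $v$. By (3) and Lemma 6 with $k=3$,

$$|\mathbb EQ|\le\frac1{\sqrt N}\sum_jp_j\big|(\mathbb E_j-\mathbb E)\langle x,Y_{t(j)}(x\otimes x)\rangle\big|\lesssim\tau\ell^{12}.$$

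We can also write $Q(x)=\langle x,Yx^{\otimes3}\rangle$, where the block row $Y=(Y_1\ \cdots\ Y_N)$ has norm at most $\tau\sqrt N$. Lemma 6 with $k=4$ gives $|(\mathbb E_v-\mathbb E)Q|\lesssim\tau\ell^{16}$. Hence $\mathbb E_vQ\lesssim\tau\ell^{16}$.

The bound on the coordinates of $x$ and Lemma 8 give $\mathbb E_v|P_tx|\lesssim\ell\rho_t^{1/4}$. Also $x_t^2|P_tx|^2\lesssim\ell^3|P_tx|/N$. By (8) and concavity,

$$\frac{\gamma^4}{16}\le\mathbb E_v|x|^4\lesssim\tau\ell^{16}+\ell^4\Big(\frac{d_v}{\tau^2N^2}\Big)^{1/4}.$$

Taking $\tau$ to be a small constant multiple of $\ell^{-16}$ proves the lemma. ∎

### 6.5. Proof of Theorem 2

Part 4 is Lemma 10.

For part 3, form the levels $\{j:2^{-s-1}<p_j\le2^{-s}\}$ for integers $0\le s\le\log_2M$. The members in no level have total $p$-mass at most one. Let the core be the union of the levels of mass at least $n_0$. By Lemma 9 it has $O(\ell^{11}\sqrt m)$ members. The mass outside it is $O(\ell)$, and this mass is the average number of non-core members in a coalition.

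For part 1, if $m>M^3$ or the core has at least $M/2$ members, then $m\gtrsim M^2/\ell^{22}$. Otherwise Lemma 10 gives

$$\frac{MN^2}{\ell^{48}}\lesssim\sum_{j\notin\mathrm{core}}d_j=m\sum_{j\notin\mathrm{core}}p_j\lesssim m\ell.$$

For part 2, if $N\ge n_0$, apply Lemma 9 to the whole membership. Suppose instead that $N<n_0$. Fix $v$, and let $A$ be the union of her coalitions. We claim that $p(A)\ge\gamma$.

This is clear if $p(A)=N$. Otherwise (3) supplies a member $j$ with $\mathbb E_j|S\setminus A|\ge N-p(A)>0$, and necessarily $j\ne v$. Take $b(k)=rk$ and $C=\{v\}\cup(A^c\setminus\{j\})$. Then

$$r-c=\pi_v>\pi_j\ge r(N-p(A)-1),$$

so $p(A)>N-2+\gamma\ge\gamma$.

Balance gives $p(A)\le Nd_v\cdot2N/M$. Hence $d_v\gtrsim M$ for every $v$, and $m=\sum_vd_v/N\gtrsim M^2$. ∎

### 6.6. Proof of Theorem 1

We use a standard sampling estimate, also proved in the Supplementary Material.

**Lemma 11.** *Draw $d$ independent uniform $(N-1)$-subsets $T$ of a set with at most $D$ elements. With probability at least $1-e^{-3D}$, the sample mean of $\varphi(|T\cap C|)$ is within $5\sqrt{ND/d}$ of its expectation, simultaneously for all $C$ and all real 1-Lipschitz $\varphi$.*

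Put $\varepsilon=\min\{\lambda,\Delta/(5R)\}$. On $D>N$ members, draw $\lceil100D^2/\varepsilon^2\rceil$ independent uniform coalitions. The mean degree $\bar d$ is at least $100ND/\varepsilon^2$. By Chernoff's bound, a given degree lies outside $[2\bar d/3,4\bar d/3]$ with probability at most $2e^{-\bar d/27}\le2e^{-7D}$.

Conditional on which coalitions contain $j$, their remaining members form independent uniform $(N-1)$-sets. Lemma 11 and a union bound over $j$ therefore give a balanced structure $\mathcal S_D$ in which every member's sampling error is at most $\varepsilon$.

All payoffs in $\mathcal S_D$ are then within $\varepsilon R$ of those in the complete structure on $D$ members. By the first inequality in (2), each cooperator out-earns each defector by at least

$$r(1-N/D)-c-2\varepsilon R.\tag{11}$$

Taking $C=\{v\}$ and $\varphi(k)=k$ also shows that $\mathbb P_j(v\in S)\le N/D+\varepsilon$ for $v\ne j$. The choice $D=M$ proves the first assertion.

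For the second, take $D=\lceil N/\varepsilon\rceil$. If $D\ge M$, the first construction already has $O(MN^2)$ coalitions. Otherwise choose $D-1$ core members and place them in fixed positions of $\mathcal S_D$. For each remaining member, include one copy of $\mathcal S_D$ with her in the last position. This uses $O(MN^2)$ coalitions. There are three kinds of comparison.

- Between two non-core members, the cooperator leads by at least $r-c$, because they have the same lists of partners.
- Between two core members, (11) holds in each copy and hence on average.
- Between a core member and a non-core member, use (11) in the latter's copy. The core member's payoff varies between copies by at most $R(N/D+\varepsilon)\le2\varepsilon R$. The cooperator's lead is therefore at least $\Delta-4\varepsilon R$.

Each lead is at least $\Delta/5$. ∎

### 6.7. Proof of Proposition 3

(a) Take the classical design formed by the affine hyperplanes of $\mathbb F_q^s$. There are $q(M-1)/(q-1)<2M$ of them, and all degrees are equal. By symmetry, $\mathbb P_j(v\in S)=(N-1)/(M-1)$ for all $v\ne j$. These probabilities determine the payoffs when $b$ is linear.

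(b) Take $b(k)=rk+B\,\mathbf 1[k\ge T]$ and let $B\to\infty$. This gives

$$\mathbb P_v(|S\cap C|\ge T)\ge\mathbb P_j(|S\cap C|\ge T)\qquad(v\in C,\ j\notin C).$$

Fix a coalition $S_0$, and let $F(t)=\mathbb P(|S\setminus S_0|\le t)$. For $v\notin S_0$ and $j\ne v$, use $C=(S_0\cup\{v\})\setminus\{j\}$. Since $|S\cap C|$ and $|S\cap S_0|$ differ by at most one,

$$\mathbb P_j(|S\setminus S_0|\le t)\le\mathbb P_v(|S\setminus S_0|\le t+2).$$

This also holds for $j=v$, so by (3) we may replace the left side by $F(t)$.

Multiply by $p_v$ and sum over $v\notin S_0$. By Lemma 4, these weights total $\sum_{j\in S_0}(1-p_j)\ge\gamma N/2$. Therefore

$$\tfrac12\gamma N\,F(t)\le(t+2)F(t+2).$$

As $F(0)\ge1/m$ and $F\le1$, iteration gives $m\ge(\gamma N/4)^k/k!$ for every $k\ge0$. Averaging with weights $2^{-k-1}$ yields $m\ge\frac12e^{\gamma N/8}$. ∎

## Supplementary Material

**Proof of Lemma 6.** We use two standard facts.

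- A polynomial $f$ of degree at most three in Gaussian variables satisfies $\|f\|_q\le(q-1)^{3/2}\|f\|_2$ for $q\ge2$. This is hypercontractivity [12].
- A polynomial $f$ of degree at most $q$ satisfies $|f^{(k)}(0)|\lesssim q^k\max_{[-1,1]}|f|$ for $k\le4$. This follows from Bernstein's inequality $|f'(t)|\le q(1-t^2)^{-1/2}\max_{[-1,1]}|f|$ [13], applied on nested intervals.

Assume $\|Y\|=1$. Let $g_1,\dots,g_{k-1}$ be independent standard Gaussian vectors, and put $g_k=Y(g_1\otimes\cdots\otimes g_{k-1})$. Then

$$\langle x,Yx^{\otimes(k-1)}\rangle=\mathrm E\prod_{t=1}^k\langle x,g_t\rangle=\frac1{2^kk!}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,\mathrm E\Big\langle x,\sum_te_tg_t\Big\rangle^k.$$

It suffices to bound $\mathrm E\int\langle x,w\rangle^kd\sigma$ for each $w=\sum_te_tg_t$.

For fixed $x$, the variable $\langle x,w\rangle$ has degree at most three and $L^2$ norm at most $4|x|$. Put $q=\lceil10\ell\rceil$ and $\Lambda=12q^{3/2}L$. By hypercontractivity and Markov's inequality, $|\langle x,w\rangle|>\Lambda$ has probability at most $M^{-10}$ whenever $|x|\le L$. This includes the coordinate vectors.

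So, for each $x$ in the support of $\sigma$, the event that $\|w\|_\infty>\Lambda$ or $|\langle x,w\rangle|>\Lambda$ has probability at most $M^{-8}$. By Cauchy–Schwarz and hypercontractivity, these events contribute $O(L^kM^{-4})=O(L^k\delta)$.

Now fix $w$ with $\|w\|_\infty\le\Lambda$. Let $G_w=\{x:|\langle x,w\rangle|\le\Lambda\}$ and

$$f(t)=\int_{G_w}\exp(\mathrm it\eta\langle x,w\rangle/\Lambda)\,d\sigma.$$

On $[-1,1]$, the hypothesis gives $|f|\lesssim\delta+|\sigma|(G_w^c)$. Every derivative of $f$ is bounded by 2, so its Taylor polynomial of degree $q$ at zero is within $2/(q+1)!\le\delta$ of $f$ there. The second fact, applied to that polynomial, gives

$$\Big|\int_{G_w}\langle x,w\rangle^kd\sigma\Big|=(\Lambda/\eta)^k|f^{(k)}(0)|\lesssim(q\Lambda/\eta)^k\big(\delta+|\sigma|(G_w^c)\big).$$

Finally, $\mathrm E|\sigma|(G_w^c)\le2M^{-10}$ and $q\Lambda\lesssim L\ell^3$. ∎

**Proof of Lemma 7.** Let $\Pi$ be the orthogonal projection onto the span of $\{x\otimes x:x\in\mathcal X\}$. Split its rows into $D$ blocks $\Pi_t$ according to the first tensor index. Then $\Pi_t(x\otimes x)=x_tx$ on $\mathcal X$.

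The squared singular values of all the blocks sum to $\operatorname{rank}\Pi\le d$. Let $P_t$ project onto the left singular vectors of $\Pi_t$ whose singular values exceed $\tau$. Then $\sum_t\operatorname{rank}P_t\le d/\tau^2$. The map $Y_t=(I-P_t)\Pi_t$ has norm at most $\tau$, and on $\mathcal X$,

$$\langle x,Y_t(x\otimes x)\rangle=x_t\big(|x|^2-|P_tx|^2\big).$$

Multiply by $x_t$ and sum over $t$. ∎

**Proof of Lemma 8.** Let $J=\{t:P_{tt}>\sqrt\rho\}$. Since $\operatorname{tr}P=\rho D$, we have $|J|\le\sqrt\rho\,D$. For an independent standard Gaussian vector $g$, each coordinate of $Pg$ outside $J$ has variance at most $\sqrt\rho$. Hence

$$\mathrm E|Px_{J^c}|=\sqrt{\pi/2}\;\mathrm E|\langle x,(Pg)_{J^c}\rangle|\lesssim\mathrm E\|(Pg)_{J^c}\|_\infty\lesssim\rho^{1/4}\sqrt\ell.$$

Adding $|Px_J|\le|x_J|$ completes the proof. ∎

**Proof of Lemma 11.** Fix $C$, and let $K=|T\cap C|$ have mean $\mu$ and distribution function $F$. Hoeffding's bound for sampling without replacement [14] gives $\mathrm Ee^{s(K-\mu)}\le e^{s^2N/8}$ for all real $s$. Thus $F(k)(1-F(k))\le e^{-2(k-\mu)^2/N}$.

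Let $\hat F$ be the empirical distribution function. By summation by parts, the sampling error for every $\varphi$ is at most $W=\sum_k|\hat F(k)-F(k)|$. Moreover,

$$\mathrm EW\le d^{-1/2}\sum_ke^{-(k-\mu)^2/N}\le3\sqrt{N/d}.$$

Replacing one sample $K$ by $K'$ changes $W$ by at most $|K-K'|/d$. We reveal the samples one at a time and symmetrise, as in [15]. Each martingale increment then has conditional moment generating function at most

$$\mathrm E\cosh\big(s(K-K')/d\big)\le e^{s^2N/(4d^2)},$$

where $K'$ is an independent copy of $K$. Hence $\mathrm P(W>\mathrm EW+t)\le e^{-t^2d/N}$. Take $t=2\sqrt{ND/d}$ and sum over the at most $2^D$ sets $C$. ∎
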